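\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the number of inexact convex steps that deterministic methods need for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider the equation $Ax-|x|=b$ in $\R^n$ with $\|A^{-1}\|_2\le\rho<1$, and put $\kappa=(1+\rho)/(1-\rho)$. An inexact step may solve, with relative tolerance $\theta\in(0,1]$, any bounded convex feasibility problem in a correction $d$ and its image $Ad$, together with a bound on $\|Ad\|_2^2-\|d\|_2^2$. Exact Newton steps are special cases. For deterministic methods that see $A$ only through such steps and matrix-vector products, we prove that the worst-case number of steps needed to reach a relative residual $\varepsilon\le1/\kappa$ is
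\[
1+\min\{\theta\kappa,\sqrt{\theta n}\},
\]
up to factors polylogarithmic in $n\kappa/(\theta\varepsilon)$. The upper bound is attained by a proximal method and a path-following method. The lower bound holds already for symmetric matrices with condition number one, and its term $\sqrt{\theta n}$ carries over to linear feasibility.

\medskip
\noindent{\bf Keywords:} Absolute value equation, inexact methods, relative tolerance, oracle complexity, linear programming.

\medskip
\noindent{\bf Mathematics Subject Classification:} Primary 90C33; Secondary 90C60, 90C51.
\end{abstract}

\section{Introduction}

The absolute value equation (AVE)
\begin{equation}\label{eq:ave}
F(x):=Ax-|x|-b=0,
\end{equation}
with $A\in\R^{n\times n}$ and $b\in\R^n$, gives a common form to linear complementarity problems and to the optimality conditions of linear and quadratic programs; see the survey \cite{Survey}. Mangasarian and Meyer \cite{MM} showed that it has exactly one solution when $\|A^{-1}\|<1$.

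Mangasarian \cite{Man} proved that the semi-smooth Newton method converges globally when $\|A^{-1}\|<1/4$. Bello Cruz, Ferreira and Prudente \cite{BFP} reached $\|A^{-1}\|<1/3$ and, in the spirit of \cite{DES}, let each linear system be solved with a relative tolerance $\theta$. Inexact Picard, matrix splitting and Douglas--Rachford methods followed \cite{MXW,YCH,CYH}. Each of these works fixes a subproblem and finds a tolerance that suffices for it. This leaves open what a given tolerance can achieve when the subproblem is chosen as well as possible. One could change the norm, add a trust region, or replace the linear system by a linear program. Could a few rough solutions of such problems do the work of many Newton steps? For $\ell_p$-regression with fixed $1<p<\infty$, logarithmically many rough solutions of convex subproblems do give high accuracy \cite{AKPS}.

We answer this question for deterministic methods, on the whole range $\|A^{-1}\|\le\rho<1$. A step may be any bounded convex feasibility problem in $(d,Ad)$, and its tolerance is measured relative to the size of the convex set. Let $\kappa=(1+\rho)/(1-\rho)$. Up to logarithmic factors, reducing the residual by a factor $\varepsilon\le1/\kappa$ takes
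\[
1+\min\{\theta\kappa,\sqrt{\theta n}\}
\]
steps in the worst case (Theorems~\ref{th:up} and~\ref{th:low}). For fixed $\theta$, this is the count of the Picard iteration or of the classical interior point method \cite{KMY}, whichever is smaller. So nonlinear subproblems then save at most logarithmic factors. As $\theta$ decreases, one step can replace about $1/\theta$ Picard iterations but only about $1/\sqrt\theta$ interior point iterations. Theorem~\ref{th:lp} gives the corresponding result for linear feasibility. These statements count steps, not arithmetic operations.

The closest lower bounds in the literature concern a fixed family of algorithms or a weaker access to the matrix. Todd and Ye \cite{TY} proved a bound of order $n^{1/3}$ for a class of interior point methods. Kornowski and Shamir \cite{KS} treat matrix games, and Derezi\'nski, Epperly and Meyer \cite{DEM} treat linear systems, in both cases with matrix-vector products. Like \cite{KS}, we use an adversary in the sense of Nemirovski and Yudin \cite{NY}, who builds the matrix from directions orthogonal to those already exposed. The new difficulty is that the answer to a convex subproblem depends on the matrix in no tractable way. We handle it by solving the subproblem for several trial matrices and extrapolating within the tolerance. Among upper bounds, the method of \cite{MMT} for linear programs needs only logarithmically many outer iterations, each of which solves a nonlinear centering equation. Our path-following method interpolates between such long steps and the short steps of \cite{KMY}.

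Notation and two auxiliary lemmas come next. Section~\ref{sec:method} defines the inexact steps and proves the upper bound. Section~\ref{sec:low} proves the lower bound, and Section~\ref{sec:final} discusses the limits of the results.

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e$ for the vector of ones, and $e_i$ for the coordinate vectors. Products, quotients, roots and inequalities of vectors are componentwise. Throughout, $0<\rho<1$, $\|A^{-1}\|\le\rho$ and $\kappa=(1+\rho)/(1-\rho)$. Hence
\[
E(d):=\|Ad\|^2-\|d\|^2
\]
is a positive definite quadratic form. For a convex set $C$ and $\theta\ge0$, let
\[
C^\theta:=C+\theta(C-C).
\]
This set increases with $\theta$ and lies in the affine hull of $C$. The operation commutes with affine maps.

The first lemma is the contraction principle for the map $y\mapsto\phi(A^{-1}y)+c$.

\begin{lemma}\label{le:fix}
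Let $\phi:\R^n\to\R^n$ be Lipschitz with constant $\beta\le1$. Then $Ax-\phi(x)=c$ has a unique solution $x(c)$, and $\|Ax(c)-Ax(c')\|\le\|c-c'\|/(1-\beta\rho)$. In particular, the solution $x_*$ of \eqref{eq:ave} satisfies $\|Ax_*\|\le\kappa\|b\|$.
\end{lemma}

The case $r=1$ of the second lemma is the rectangular maximum volume bound; see \cite{MO}.

\begin{lemma}\label{le:span}
Let $h,r$ be positive integers, let $Y\subseteq\R^n$ be a subspace with $\dim Y\le h$, and let $J$ be a set of more than $2hr$ coordinates. There is $I\subset J$ with $|I|=2hr$ such that each $i\in J\setminus I$ has a vector $g$, supported on $I$, with
\[
e_i-g\perp Y,\qquad \|g\|_\infty\le1/r,\qquad\|g\|^2\le1/r .
\]
\end{lemma}

\begin{proof}
Let $r=1$. If $Y$ vanishes on $J$, take $g=0$. Otherwise let $a_l$, $l\in J$, be the rows of a matrix whose columns form a basis of the restriction of $Y$ to $J$. Choose $I$ of size $2h$ to maximize the determinant of $G=\sum_{l\in I}a_la_l^T$. This determinant is positive.

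Fix $i\in J\setminus I$ and put $H=G+a_ia_i^T$. The $2h+1$ numbers $\tau_l=a_l^TH^{-1}a_l$, $l\in I\cup\{i\}$, have sum at most $h$. Since $\det(H-a_la_l^T)=(1-\tau_l)\det H$, the smallest of them is $\tau_i$, and so $\tau_i<1/2$. The numbers $g_l=a_l^TG^{-1}a_i$, $l\in I$, satisfy $\sum_lg_la_l=a_i$ and $\|g\|^2=\tau_i/(1-\tau_i)<1$.

For general $r$, remove $r$ such sets from $J$ one after another. Then average the $r$ vectors $g$, whose supports are disjoint.
\end{proof}

\section{Inexact Convex Steps}\label{sec:method}

As in \cite{BFP}, every point that meets the tolerance is an admissible outcome of a step, and a method has to work for all of them.

\begin{definition}\label{def:step}
A \emph{model} is a nonempty compact convex set $C\subset\R^n\times\R^n\times[0,\infty)$. Let $t_C$ be the maximum of the last coordinate on $C$. The associated subproblem is to find $(d,t)$ with
\begin{equation}\label{eq:sub}
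(d,Ad,t)\in C,\qquad E(d)\le t.
\end{equation}
A \emph{step with tolerance $\theta$} returns either the true statement that \eqref{eq:sub} has no solution, or a point
\begin{equation}\label{eq:step}
(d,Ad,t)\in C^\theta\quad\text{with}\quad E(d)\le t+\theta\,t_C.
\end{equation}
\end{definition}

The constraint on $E$ can be switched off by fixing $t$ at a large value. Auxiliary variables are allowed: one projects them out and then lifts the answer, which is possible because enlargement commutes with projection.

\begin{definition}\label{def:method}
A \emph{method} is a deterministic rule that knows $n,\rho,\theta,\varepsilon$ and $b$, chooses each model from the previous answers, and finally returns a point $x$. It may also ask for exact products with $A$ or $A^T$, each counted as a step. All other computation is free. We denote by $N(n,\rho,\theta,\varepsilon)$ the least number of steps within which some method attains $\|F(x)\|\le\varepsilon\|b\|$, for all $A$ with $\|A^{-1}\|\le\rho$, all $b$, and all admissible answers.
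\end{definition}

\begin{example}\label{ex:newton}
Let $\|D\|\le1$ and $c\in\R^n$. By Lemma~\ref{le:fix}, the model
\[
C=\{(d,y,t):\ y-Dd=c,\ \ \|d\|,\|y\|\le\kappa\|c\|,\ \ t=\kappa^2\|c\|^2\}
\]
has a solvable subproblem. Since $C^\theta$ lies in the affine hull of $C$, the step returns the exact solution of $(A-D)d=c$, whatever $\theta$ is. Thus a Picard iteration ($D=0$) costs one step. So does a semi-smooth Newton iteration ($D=\diag(\sgn x)$), and its result meets the residual test of \cite{BFP} for every tolerance.
\end{example}

\begin{example}
A model may prescribe $\|Ad-Dd-c\|_a\le r_1$ and $\|d\|_b\le r_2$ for any two norms. An answer \eqref{eq:step} then satisfies both inequalities up to the factor $1+2\theta$. A model may also be a polytope, and then each of its inequalities is violated by at most $\theta$ times its range over $C$. Finally, $x$ solves \eqref{eq:ave} if and only if $Ax-b\ge|x|$ and $E(x)\le2\ip{b}{Ax}-\|b\|^2$. Hence a single step would solve the AVE if $\theta$ were zero.
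\end{example}

\subsection{Convergence Analysis}

We give two methods. The first is a proximal point method \cite{Roc}. It rests on the fact that one step halves the error once the absolute value is damped by an amount proportional to $\theta$.

\begin{lemma}\label{le:half}
Let $0<\theta\le1/144$ and $\beta=1-72\theta$, and let $\hat x$ solve $A\hat x-\beta|\hat x|=c$. Given $c$, $x$, $Ax$ and $r\ge\|Ax-A\hat x\|$, one step yields $d$ and $Ad$ with $\|A(x+d)-A\hat x\|\le r/2$.
\end{lemma}

\begin{proof}
For $z=(d,y)$ and $z'=(d',y')$, put $B(z,z')=\ip{y}{y'}-\beta^2\ip{d}{d'}$ and $B(z)=B(z,z)$. Then $B(z,z')\ge0$ when $z$ and $z'$ lie in the cone $G=\{(d,y):y\ge\beta|d|\}$. Let $z_0=(x,Ax-c)$ and $\hat z=(\hat x-x,A\hat x-Ax)$, so that $z_0+\hat z\in G$ and $B(z_0+\hat z)=0$. Define $C$ by
\[
\|d\|,\|y\|\le r,\quad 0\le t\le r^2,\quad z_0+z\in G,\quad t+(1-\beta^2)\|d\|^2+2B(z_0,z)+B(z_0)\le0 .
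\]
The subproblem has the solution $z=\hat z$, $t=E(\hat x-x)$. Subtracting the nonnegative quantity $2B(z_0+z,z_0+\hat z)-B(z_0+\hat z)$ from the last constraint gives
\[
\psi(z,t):=t+(1-\beta^2)\|d\|^2-2B(z,\hat z)+B(\hat z)\le0\quad\text{on }C.
\]
Passing from $C$ to $C^\theta$ moves $t$ by at most $\theta r^2$, and $d$ and $y$ by at most $2\theta r$. The first three terms of $\psi$ therefore grow by at most $\theta r^2$, $8\theta r^2$ and $8\theta r^2$. For the returned point $z=(d,Ad)$, condition \eqref{eq:step} gives
\[
72\theta\|A(x+d)-A\hat x\|^2\le B(z-\hat z)=\psi(z,E(d))\le18\theta r^2,
\]
where the first inequality uses $\|A^{-1}\|\le1$ and $1-\beta^2\ge72\theta$.
\end{proof}

The second method follows a central path. To start it we add an artificial variable, as in \cite{KMY}. Assume $b\ne0$, and let $\nu=n+1$ and $\mu_0=2\kappa\|b\|$. To a point $(x,\xi)\in\R^n\times\R$ we associate $y=Ax-b+\xi e$ and the vectors
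\[
u=(y+x,\ \xi),\qquad v=(y-x,\ \nu\mu_0-2\ip{e}{Ax}-n\xi)
\]
of $\R^\nu$. If the point changes by $(d,\Delta\xi)$, expanding the product shows that
\begin{equation}\label{eq:mono}
\ip{\Delta u}{\Delta v}=E(d)\ge0 .
\end{equation}
We call the point \emph{interior} if $u,v>0$, and then write $\omega=\sqrt{uv}$. The point $(0,\mu_0)$ is interior, with $u=v=\omega=(\mu_0e-b,\mu_0)$.

\begin{lemma}\label{le:path}
For every $\mu>0$ there is an interior point with $\omega=\mu e$. Every interior point satisfies $\|F(x)\|\le\|\omega\|+\sqrt n\,\|\omega\|^2/\mu_0$.
\end{lemma}

\begin{proof}
For each $\xi\ge0$, Lemma~\ref{le:fix} gives $x$, continuous in $\xi$, with $y=\sqrt{x^2+\mu^2e}$. Then $u_i,v_i>0$ and $u_iv_i=\mu^2$ for $i\le n$. Comparing with $(0,\mu_0)$ in \eqref{eq:mono}, we get
\[
(\xi-\mu_0)(v_\nu-\mu_0)\ge-n\mu^2-\|\mu_0e-b\|^2 .
\]
So $\liminf v_\nu\ge\mu_0$ as $\xi\to\infty$, and $\xi v_\nu=\mu^2$ for some $\xi>0$. This proves the first claim.

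The vectors $u^*,v^*$ of the point $(x_*,0)$ are nonnegative and orthogonal, and $v^*_\nu\ge(\nu-\sqrt n)\mu_0\ge\mu_0$. For an interior point, \eqref{eq:mono} gives $\|\omega\|^2\ge\ip{u}{v^*}+\ip{u^*}{v}\ge\xi\mu_0$. The second claim follows, because $F(x)=y-|x|-\xi e$ and $0\le y_i-|x_i|\le\omega_i$.
\end{proof}

The tolerance determines how far from the path we can work. Put
\[
R=\min\{\sqrt\nu,(10^5\theta)^{-1/2}\}\quad\text{if }\theta\le10^{-5},\qquad R=1/2\quad\text{otherwise}.
\]

\begin{lemma}\label{le:center}
Suppose that an interior point satisfies $\|\omega-\mu e\|\le R\mu$ and $\omega\ge\mu e/2$, and that $Ax$ is known. One step yields an interior point with $\|\omega^+-\mu e\|\le0.9R\mu$ and $\omega^+\ge\mu e/2$.
\end{lemma}

\begin{proof}
By scaling we may take $\mu=1$. Let
\[
s=v\,\Delta u,\qquad s'=u\,\Delta v,\qquad a=e+s/\omega^2,\qquad a'=e+s'/\omega^2,
\]
so that $u^+=au$ and $v^+=a'v$. The pair $(s,s')$ is a known injective linear function of $(d,Ad,\Delta\xi)$. Hence compact convex constraints on $(s,s')$, with a fixed value of $t$, define a model with the auxiliary variable $\Delta\xi$.

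\emph{The case $\theta\le10^{-5}$.} Here $R\ge1$ and $\theta R^2\le10^{-5}$. For $a,a'>0$ we have $\omega^+=\omega\sqrt{aa'}$, and \eqref{eq:mono} gives
\begin{equation}\label{eq:Phi}
\|\omega^+-e\|^2=E(d)+\Phi(s,s'),\qquad \Phi:=\sum_i\Big(1+\omega_i^2+s_i+s_i'-2\omega_i\sqrt{a_ia_i'}\Big).
\end{equation}
The function $\Phi$ is convex. We use the model
\begin{equation}\label{eq:model}
\|s\|,\|s'\|\le3R^2,\quad a,a'\ge\tfrac12e,\quad\omega\sqrt{aa'}\ge\tfrac34e,\quad\Phi\le\tfrac12R^2,\quad t=\tfrac14R^2 .
\end{equation}

We first show that its subproblem is solvable. By Lemma~\ref{le:path} there is an interior point with $\hat u\hat v=e$. Let $\hat d,\hat s,\hat s'$ describe the move to it, and put $X=\sqrt{\hat uv}$ and $Y=\sqrt{u\hat v}$. Then $XY=\omega$, and \eqref{eq:mono} reads
\[
E(\hat d)+\|X-Y\|^2=\|\omega-e\|^2\le R^2 .
\]
Hence $\omega_i\le2R$ and $X_i,Y_i\le\sqrt{\omega_i}+R\le3R$. From $\hat s=X(X-Y)+\omega(e-\omega)$ we obtain $\|\hat s\|\le5R^2$, and likewise $\|\hat s'\|\le5R^2$.

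Now take half of this move. It satisfies the first two conditions of \eqref{eq:model}. Concavity of the geometric mean gives $\omega\sqrt{aa'}\ge(\omega+e)/2\ge3e/4$. By \eqref{eq:Phi} we have $\Phi(0,0)\le R^2$ and $\Phi(\hat s,\hat s')\le0$, so $\Phi\le R^2/2$ at the midpoint. Also $E(\hat d/2)\le R^2/4$. Thus the subproblem is solvable.

The returned vectors $s,s'$ differ from those of a point of \eqref{eq:model} by at most $6\theta R^2$ in norm. So each entry of $a$ and $a'$ changes by less than $1/6$, and keeps at least two thirds of its value. This gives $a,a'\ge e/3$ and $\omega^+\ge e/2$. At the returned point,
\[
\Big|\frac{\partial\Phi}{\partial s_i}\Big|=\frac{|\omega_i-\sqrt{a_i'/a_i}|}{\omega_i}\le2|\omega_i-1|+3|a_i-a_i'|\le2|\omega_i-1|+12|s_i-s_i'| .
\]
Hence $\|\nabla_s\Phi\|\le75R^2$ there, and the same holds for $s'$. By convexity, $\Phi\le R^2/2+900\theta R^4\le0.51R^2$. Since $E(d)\le(1+\theta)R^2/4$, identity \eqref{eq:Phi} gives $\|\omega^+-e\|^2\le0.81R^2$.

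\emph{The case $\theta>10^{-5}$.} We use the Newton direction of Darvay \cite{Dar}, defined by $s+s'=2\omega(e-\omega)$. This is a square system in $(d,\Delta\xi)$. It is nonsingular, because $s'=-s$ and \eqref{eq:mono} force $s=0$. With $\zeta=(s-s')/(2\omega)$ we have
\[
\Delta u\,\Delta v=(e-\omega)^2-\zeta^2,\qquad u^+v^+=e-\zeta^2 .
\]
By \eqref{eq:mono}, $\|\zeta\|\le\|e-\omega\|\le1/2$. Hence $\|s\|,\|s'\|\le2$, and one step gives the exact solution, as in Example~\ref{ex:newton}. The new point is interior, since $aa'>0$ and $a+a'=2e/\omega>0$. Finally, $\|\omega^+-e\|\le\|\zeta\|^2\le1/4$.
\end{proof}

The upper bound now follows.

\begin{theorem}\label{th:up}
There is an absolute constant $c_1$ such that, for $0<\theta\le1$ and $0<\varepsilon<1$,
\[
N(n,\rho,\theta,\varepsilon)\le c_1\min\Big\{(1+\theta\kappa)\log(2+\theta\kappa)\log\frac{2\kappa}{\varepsilon},\ \ (1+\sqrt{\theta n})\log\frac{2n\kappa}{\varepsilon}\Big\}.
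\]
\end{theorem}

\begin{proof}
We may assume $b\ne0$. All methods below start at $x=0$ and update $Ax$ from the answers.

If $\theta>1/144$, the first bound is attained by the Picard iteration $x^+=x-A^{-1}F(x)$, for which $\|F(x^+)\|\le\rho\|F(x)\|$. Otherwise let $\beta=1-72\theta\ge1/2$ and $H=1+144\theta\kappa$. Suppose that $\|Ax-Ax_*\|\le r$, which holds initially with $r=\kappa\|b\|$. Define $\hat x$ by
\[
A\hat x-\beta|\hat x|=\beta b+(1-\beta)Ax .
\]
For $x=x_*$ the solution would be $x_*$. Therefore Lemma~\ref{le:fix} gives
\[
\|A\hat x-Ax_*\|\le\frac{1-\beta}{1-\beta\rho}\,r\le\Big(1-\frac1H\Big)r,
\]
and in particular $\|Ax-A\hat x\|\le2r$. By Lemma~\ref{le:half}, $\lceil\log_2(4H)\rceil$ steps approximate $A\hat x$ within $r/(2H)$. This replaces $r$ by $(1-1/(2H))r$. Since $\|F(x)\|\le2\|Ax-Ax_*\|$, the first bound follows.

For the second bound, start at $(0,\mu_0)$ with $\mu=\mu_0$, where the hypotheses of Lemma~\ref{le:center} hold. Apply that lemma and replace $\mu$ by $(1-h)\mu$, with $h=R/(10(\sqrt\nu+R))$. The hypotheses hold again, since $0.9R+h\sqrt\nu=(1-h)R$. Throughout, $\|\omega\|\le2\sqrt\nu\,\mu$, so Lemma~\ref{le:path} gives $\|F(x)\|\le6\nu^{3/2}\mu$. It remains to note that $1/h=O(1+\sqrt{\theta n})$.
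\end{proof}

\section{Lower Bounds}\label{sec:low}

Let $\sigma=1/\rho$, so that $\kappa=(\sigma+1)/(\sigma-1)$. For a subspace $W\subseteq\R^n$, let $L_W=W\times W^\perp$ and define $A_W$ by
\[
A_W(u+v)=\sigma(u-v),\qquad(u,v)\in L_W .
\]
This matrix is symmetric, has condition number one, and satisfies $\|A_W^{-1}\|=\rho$. From now on, $u$ and $v$ denote the two components of a pair in $\R^n\times\R^n$.

Fix $0<\vartheta\le1/6$. A \emph{subspace step} takes a nonempty compact convex set $K\subset\R^{2n}$. It returns either a point of $L_W\cap K^\vartheta$, or a linear functional that vanishes on $L_W$ and has no zero in $K$.

\begin{lemma}\label{le:red}
A step with tolerance $\theta=6\vartheta$ for $A_W$ can be carried out by at most one subspace step, with no other knowledge of $W$. The same holds for a product with $A_W=A_W^T$.
\end{lemma}

\begin{proof}
For $A_W$ we have $E(d)=(\sigma^2-1)\|d\|^2$. Given a model $C$, let
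\[
C'=\{(d,y,t)\in C:(\sigma^2-1)\|d\|^2\le t\},
\]
and let $K$ be the image of $C'$ under $(d,y,t)\mapsto\frac12(d+y/\sigma,\,d-y/\sigma)$. Then \eqref{eq:sub} is solvable exactly when $L_W$ meets $K$. If $K$ is empty or a functional is returned, we report that there is no solution.

Otherwise the returned point lifts to $(d,A_Wd,t)=z^0+\vartheta(z^1-z^2)$, with $z^i=(d^i,y^i,t^i)\in C'$. Then $\sqrt{E(d)}\le\sqrt{t^0}+2\vartheta\sqrt{t_C}$ and $t^0\le t+\vartheta t_C$. Hence $E(d)\le t+(5\vartheta+4\vartheta^2)t_C\le t+\theta t_C$.

The product $A_Wx$ is obtained from $K=\{(u,x-u):\|u\|\le\|x\|\}$, which meets every $L_W$.
\end{proof}

\subsection{Construction of the Adversary}

For $z=(u,v)$ and $z'=(u',v')$, let $[z,z']=\ip{v}{u'}+\ip{u}{v'}$. The functionals that vanish on $L_W$ are exactly those of the form $[z,\cdot]$ with $z\in L_W$. We say that $z$ \emph{settles} $K$ if $\lambda z\in K^\vartheta$ for some $\lambda\ne0$, or if $[z,\cdot]$ has no zero in $K$. Such a pair provides an answer that is valid for every $W$ with $z\in L_W$. Its nonzero multiples settle $K$ too.

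The next lemma shows that answers for different subspaces can be combined, with small coefficients of either sign.

\begin{lemma}\label{le:mix}
Let $\eta=\vartheta/2$. Say that $z$ has type I if $z\in K^\eta$, and type II if $\eta/2<[z,\cdot]\le1$ on $K$. Every $L_W$ contains a pair of one of these types. If $z_0,z_1,z_2$ have the same type and $|\lambda_1|+|\lambda_2|\le\vartheta/4$, then $z_0+\lambda_1z_1+\lambda_2z_2$ settles $K$.
\end{lemma}

\begin{proof}
If $L_W$ misses the compact convex set $K^\eta$, then $[z,\cdot]$ is positive on $K^\eta$ for some $z\in L_W$. Scale $z$ so that the range of this functional on $K$ is $[a,1]$. Then $a-\eta(1-a)>0$, so $a>\eta/2$.

For type II, the functional of the combination exceeds $\eta/2-\vartheta/4=0$ on $K$. For type I, divide the combination by $1+\lambda_1+\lambda_2$. The result is $z_0+\sum_i\lambda_i'(z_i-z_0)$ with $|\lambda_1'|+|\lambda_2'|\le\eta/(2-\eta)$. It lies in $K^{2\eta}$, because $z_i-z_0\in(1+2\eta)(K-K)$ and $1+2\eta\le2-\eta$.
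\end{proof}

A pair can belong to some $L_W$ only if its components are orthogonal. For the combinations above this is a quadratic equation, and we need a solution with a definite negative part.

\begin{lemma}\label{le:conic}
For all $a_1,a_2,a_3\in\R$ and $\gamma>0$, the equation $a_1\mu_1+a_2\mu_2+a_3\mu_1\mu_2=0$ has a solution with
\[
\min\{\mu_2,\ \mu_1+\mu_2\}\le-\gamma,\qquad|\mu_1|+|\mu_2|\le27\gamma .
\]
\end{lemma}

\begin{proof}
We use the inequality $\max\{|\alpha-\beta|,|\alpha-3\beta|\}\ge|\alpha|/2$, valid for all real $\alpha,\beta$. If $a_2=0$, take $(\mu_1,\mu_2)=(0,-\gamma)$. If $0<|a_2|\le4|a_1|$, choose $\mu_2\in\{-\gamma,-3\gamma\}$ with $|a_1+a_3\mu_2|\ge|a_1|/2$. Solving for $\mu_1$ gives $|\mu_1|\le8|\mu_2|$. If $|a_2|>4|a_1|$, choose $\mu_1\in\{-2\gamma,-6\gamma\}$ with $|a_2+a_3\mu_1|\ge|a_2|/2$. Solving for $\mu_2$ gives $|\mu_2|\le|\mu_1|/2$.
\end{proof}

Put
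\[
\delta=\vartheta/432,\qquad m=4\lceil\log_2(1/\delta)\rceil\ge48 .
\]
The adversary maintains two nonnegative vectors, one that may still belong to $W$ and one that may still belong to $W^\perp$.

\begin{proposition}\label{pr:adv}
Let $T,M,k$ be positive integers with
\begin{equation}\label{eq:par}
20m^2TM\le k\le\min\{n,\ \delta M^2/(110m)\},
\end{equation}
and let $b=e_1+\dots+e_k$. Suppose that at most $T$ nonempty compact convex sets are presented one at a time, each depending on the earlier replies. One can reply to each set with a pair that settles it, so that the following holds. The span $P$ of the first components of the replies is orthogonal to the span $Q$ of their second components, and there are vectors $p,q$ with
\begin{equation}\label{eq:inv}
p\perp Q,\qquad q\perp P,\qquad \tfrac12b\le p,q\le\tfrac32Mb .
\end{equation}
\end{proposition}

\begin{proof}
Let $\Gamma(p)=\sum_i\min\{(p_i-b_i)^2,1\}$. Besides $P\perp Q$ and \eqref{eq:inv}, we maintain that $\ip pq=k$, and that each reply increases $\Gamma(p)$ and $\Gamma(q)$ by at most $M$. We start with $P=Q=\{0\}$ and $p=q=b$. Note that \eqref{eq:par} implies $M\ge4$. Suppose that fewer than $T$ replies have been given, and that $K$ is presented.

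\medskip
\noindent\emph{Step 1: trial subspaces.}
Let $J$ be the set of $i\le k$ with $|p_i-1|\le1/4$ and $|q_i-1|\le1/4$. The bounds on $\Gamma$ give
\[
|J|\ge k-32TM\ge(m+1)\cdot16mTM+m .
\]
So there is room to use Lemma~\ref{le:span} $m+1$ times, with $h=2mT$ and $r=4M$, as follows. First apply it to $P+\spn\{b,p,q\}$, and set aside the resulting set $I_0$. Then do the following for $j=1,\dots,m$.

Apply the lemma, on the part of $J$ not yet set aside, to the subspace
\[
Y_j=Q+\spn\{b,p,q,v_1,\dots,v_{j-1}\},
\]
whose dimension is at most $T+m+1\le h$. Pick a coordinate $i_j$ of that part outside the resulting set $I_j$, and set aside $I_j\cup\{i_j\}$. This gives $f_j=M(e_{i_j}-g_j)\perp Y_j$. Define
\[
w_j=p-\delta f_j,\qquad W_j=P+\spn\{w_1,\dots,w_j\},
\]
and choose $z_j=(u_j,v_j)\in L_{W_j}$ of type I or II, by Lemma~\ref{le:mix}.

The set $I_0$ provides further vectors $f_j'=M(e_{i_j}-g_j')$, orthogonal to $P,b,p,q$. Since the sets put aside are disjoint,
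\begin{equation}\label{eq:bi}
\ip{f_j'}{f_j}=M^2,\qquad\ip{f_j'}{f_l}=0\quad(l\ne j).
\end{equation}
Put $s_j=\ip{v_j}{p}$. From $v_j\perp W_j$ and $f_l\perp Y_l$ we obtain
\begin{equation}\label{eq:tri}
\delta\ip{v_j}{f_l}=s_j\quad(l\le j),\qquad\ip{v_j}{f_l}=0\quad(l>j).
\end{equation}

\medskip
\noindent\emph{Step 2: what is required of the reply.}
The reply will be a linear combination $z=(u,v)$ of the $z_j$. Then $v\perp P$ and $u\in W_m\subseteq Q^\perp$. Fix a representation $u\in P+\sum_jt_jw_j$, and put $\bar t=\sum_jt_j$. We shall arrange that:
\begin{enumerate}
\item[(a)] $z$ settles $K$, and $\ip uv=0$;
\item[(b)] $v\perp p+\alpha f_l$ for some index $l$ and some $\alpha\in[0,1]$;
\item[(c)] either $\bar t=0$, or $t_j/\bar t\ge1/(110m)$ for some $j\ne l$.
\end{enumerate}
If some $s_i$ is zero, take $z=z_i$ and $\alpha=0$. Then (b) holds for every $l$. If $\bar t\ne0$, some $t_j/\bar t$ is at least $1/m$, so (c) holds with any $l\ne j$. In Steps 3 and 4 we may therefore assume that all $s_i$ are nonzero.

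\medskip
\noindent\emph{Step 3: choice of three trials.}
We claim that three pairs $z_{j_0},z_{j_1},z_{j_2}$ of the same type satisfy one of the conditions
\begin{enumerate}
\item[(A)] $j_0<j_1<j_2$ and $|s_{j_0}|\le2\min\{|s_{j_1}|,|s_{j_2}|\}$;
\item[(B)] $j_1<j_2<j_0$ and $|s_{j_0}|\le2\delta\min\{|s_{j_1}|,|s_{j_2}|\}$.
\end{enumerate}
Indeed, list $m/2$ pairs of one type in their natural order. Start at whichever of the first two has the smaller $|s_j|$. If (A) never holds, one of the next two pairs in the list has less than half the current value, and we move to it. We can make $m/4-1$ such moves. They multiply the value by less than $2^{1-m/4}\le2\delta$, which gives (B).

\medskip
\noindent\emph{Step 4: the reply.}
Consider
\[
z=\frac{z_{j_0}}{s_{j_0}}+\mu_1\frac{z_{j_1}}{s_{j_1}}+\mu_2\frac{z_{j_2}}{s_{j_2}} .
\]
Since $\ip{u_j}{v_j}=0$ for every $j$, the equation $\ip uv=0$ has the form treated in Lemma~\ref{le:conic}. Apply that lemma with $\gamma=2\delta$ in case (A), and with $\gamma=2$ in case (B). In both cases
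\[
|\mu_1s_{j_0}/s_{j_1}|+|\mu_2s_{j_0}/s_{j_2}|\le108\delta=\vartheta/4,
\]
so (a) follows from Lemma~\ref{le:mix}.

Let $\tau_j=\delta\ip{v}{f_j}$. By \eqref{eq:tri}, $\tau_j$ is the sum of those coefficients among $1,\mu_1,\mu_2$ whose trial has index at least $j$. In particular $\tau_1=\ip vp$.

In case (A), $\tau_1=1+\mu_1+\mu_2$ lies in $[1/2,3/2]$ and is the largest $\tau_j$. The values $\mu_1+\mu_2$ and $\mu_2$ both occur, so the smallest $\tau_j$ is at most $-2\delta$.

In case (B), the values $1+\mu_1+\mu_2$, $1+\mu_2$ and $1$ all occur. Hence $\min_j\tau_j\le-1$, $\max_j\tau_j\ge1$ and $|\tau_j|\le55$ for all $j$. These three facts also hold for $-z$, so we may assume $\tau_1\ge0$.

In either case, an index $l$ that minimizes $\tau_l$ satisfies
\begin{equation}\label{eq:tau}
\tau_l<0\le\delta\tau_1\le-\tau_l,\qquad 0\le\tau_j-\tau_l\le110(\tau_1-\tau_l)\quad\text{for all }j.
\end{equation}
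Thus (b) holds with $\alpha=-\delta\tau_1/\tau_l$. Next, $0=\ip uv=\sum_jt_j(\tau_1-\tau_j)$. If $\bar t\ne0$, this can be written as
\[
\sum_j\frac{t_j}{\bar t}\,(\tau_j-\tau_l)=\tau_1-\tau_l>0 .
\]
Some term is at least $(\tau_1-\tau_l)/m$, and its index is not $l$. By \eqref{eq:tau}, this proves (c).

\medskip
\noindent\emph{Step 5: the update.}
By (a) and Step 2, $P^+=P+\R u$ is orthogonal to $Q^+=Q+\R v$. By (b), $p^+=p+\alpha f_l$ is orthogonal to $Q^+$. Since $q$ is orthogonal to $P$ and to every $f_j$, we have $\ip qu=\bar tk$. If $\bar t=0$, let $q^+=q$. Otherwise take $j$ from (c), and let
\[
q^+=q+\alpha'f_j',\qquad\alpha'=\frac{k\,\bar t}{\delta M^2t_j}.
\]
By (c) and \eqref{eq:par}, $0<\alpha'\le1$. By \eqref{eq:bi}, $\ip{f_j'}{u}=-\delta M^2t_j$, and so $q^+\perp P^+$. Moreover $\ip{p^+}{q^+}=k$, because $f_l\perp q$, $f_j'\perp p$ and $j\ne l$.

It remains to check the sizes. Only coordinates in $J$ change. The entry $p_{i_l}$ increases by at most $M$, and any other entry of $p$ changes by at most $M\|g_l\|_\infty\le1/4$. So the bounds in \eqref{eq:inv} persist. Since $f_l\perp p-b$, we have $|\ip{g_l}{p-b}|=|p_{i_l}-1|\le1/4$. Therefore
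\[
\Gamma(p^+)-\Gamma(p)\le1+2M|\ip{g_l}{p-b}|+M^2\|g_l\|^2\le1+\tfrac34M\le M .
\]
The same argument applies to $q$.
\end{proof}

\subsection{Absolute Value Equations and Linear Feasibility}

We can now show that, with too few steps, no method improves on the point $x=0$ in the maximum norm of the residual.

\begin{theorem}\label{th:low}
There is an absolute constant $c_0>0$ with the following property. Let $0<\theta\le1$, and let $T$ be a positive integer with
\[
T\le c_0\,\frac{\min\{\theta\kappa,\sqrt{\theta n}\}}{\log^3(2/\theta)} .
\]
Then there is a nonzero $b\in\{0,1\}^n$ such that every deterministic method with fewer than $T$ steps returns, for some matrix $A_W$ and some admissible answers, a point $x$ with
\[
\|F(x)\|_\infty\ge\|b\|_\infty\qquad\text{and}\qquad\|F(x)\|>\|b\|/\kappa .
\]
\end{theorem}

\begin{proof}
Let $\vartheta=\theta/6$, $M=\lceil2200m^3T/\delta\rceil$ and $k=20m^2TM$. Then $k\le\delta M^2/(110m)$. Also $M=O(T\log^3(2/\theta)/\theta)$ and $k=O(T^2\log^5(2/\theta)/\theta)$. For $c_0$ small enough we therefore have $3M\le\kappa$ and $k\le n$, so \eqref{eq:par} holds.

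Run the method with $b=e_1+\dots+e_k$, answering its requests through Lemma~\ref{le:red} and Proposition~\ref{pr:adv}. At each stage, all answers given so far are valid for $W=P$. When the method returns $x$, present one more set, namely the one that computes $A_Wx$. This set meets every $L_W$, so the answer is a point. It gives $x=u+v$ with $u\in P$ and $v\in Q$. Fix $W=P$ and $A=A_W$. Since $p\perp v$ and $q\perp u$,
\[
\ip{p+q}{Ax}=\sigma\big(\ip pu-\ip qv\big)=\sigma\ip{p-q}{x}.
\]
By \eqref{eq:inv}, $p\le\kappa q$ and $q\le\kappa p$. These inequalities are equivalent to $\sigma|p-q|\le p+q$. Hence
\[
\ip{p+q}{Ax-|x|}\le0 .
\]
The vector $p+q$ is positive on the first $k$ coordinates and zero elsewhere. So $F_i(x)\le-1$ for some $i\le k$. Finally, $\|b\|=\sqrt k\le M<\kappa$.
\end{proof}

\begin{remark}
At least one step is needed when $\varepsilon<1$. Indeed, for $b=e$, the residuals of a point $x$ for the two matrices $\pm\sigma\,\mathrm{Id}$ have average $-|x|-e$. Put $\Lambda=1+\min\{\theta\kappa,\sqrt{\theta n}\}$. For $0<\theta\le1$ and $0<\varepsilon\le1/\kappa$, Theorems~\ref{th:up} and~\ref{th:low} then give
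\[
\frac{c\,\Lambda}{\log^3(2/\theta)}\le N(n,\rho,\theta,\varepsilon)\le c'\Lambda\log^2\frac{2n\kappa}{\varepsilon},
\]
with absolute constants $c,c'>0$. In particular, up to logarithmic factors, $\max\{1/\kappa,1/n\}$ is the largest tolerance for which polylogarithmically many steps suffice.
\end{remark}

The same bounds govern the homogeneous feasibility problem of linear programming, even when that problem is well conditioned.

\begin{theorem}\label{th:lp}
Let $0<\vartheta\le1/6$. Suppose that $W\subseteq\R^n$ is accessible only through subspace steps, and that either $W$ or $W^\perp$ contains a vector with all entries in $[1,n]$. In the worst case, a deterministic algorithm needs
\[
\Omega\big(\sqrt{\vartheta n}\big/\log^{5/2}(1/\vartheta)\big)
\]
steps to decide which of the two alternatives holds. Moreover, $O((1+\sqrt{\vartheta n})\log(2n))$ steps suffice.
\end{theorem}

\begin{proof}
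Take $k=n$, $M=\lceil\sqrt{110mn/\delta}\,\rceil$ and $T=\lfloor n/(20m^2M)\rfloor$. We show that $T$ steps do not suffice, which gives the lower bound. This is clear if $T=0$. Otherwise \eqref{eq:par} holds and $3M\le n$. The replies of Proposition~\ref{pr:adv} are valid for both $W=Q^\perp$ and $W=P$. In the first case $2p\in W$, and in the second $2q\in W^\perp$. Both vectors have entries in $[1,n]$, so the algorithm errs in one of the two cases.

For the upper bound, choose $\rho$ so that $\kappa=2n^2$. Through Lemma~\ref{le:red}, apply the path-following method of Theorem~\ref{th:up} to $A_W$, with $b=e$ and $\varepsilon=1/(2\sqrt n)$. It yields $x$ and $A_Wx>|x|$, and hence a nonzero pair $(u,v)\in L_W$ with $u>\kappa v$ and $\kappa u>v$.

If $W$ contains a vector $p$ with entries in $[1,n]$, then $\ip pv=0$ and $v_i\le\|u\|_\infty/\kappa$ for all $i$. This implies $\|v\|_\infty\le n^2\|u\|_\infty/\kappa=\|u\|_\infty/2$. Under the other alternative, $u_i\ge-\|v\|_\infty/\kappa$ gives $\|u\|_\infty\le\|v\|_\infty/2$ in the same way. Comparing the two norms decides the question.
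\end{proof}

\section{Final Remarks}\label{sec:final}

For deterministic methods and $\|A^{-1}\|\le\rho<1$, we have determined, up to logarithmic factors, how the number of steps needed for a relative residual $\varepsilon\le1/\kappa$ depends on the tolerance. The lower bound covers all the convex subproblems of Definition~\ref{def:step} at once. It applies regardless of the norm, the damping, the memory, or the work done between steps.

The results have three limitations. First, they say nothing about the cost of a step. The models in Lemmas~\ref{le:half} and~\ref{le:center} are in general harder than linear systems, so we claim no gain in running time, and we report no experiments. Second, the constants are far from optimized, and a logarithmic gap remains. This gap is significant when $\kappa$ or $1/\varepsilon$ is exponentially large. Third, the hard matrix is built in response to the method, so the lower bounds do not apply to randomized methods, nor to methods that read the entries of $A$ free of charge.

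\end{document}
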